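# The Minimax Price of False-Positive Control in Positive-Definite Covariance Estimation under Heavy Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Yu, Wei and Zhao proved that a positive-definite estimator attains squared Frobenius error $O(s\log d/n)$ under finite fourth moments. Here $s$ counts the nonzero entries of the $d\times d$ covariance matrix, and the sample size satisfies $n\gtrsim\sqrt s\log d$. Their theorem does not control the zero pattern of the estimate. We strengthen it to a guarantee for every budget $m$ of false nonzero entries, valid for $n\gtrsim\log d$ and attained in polynomial time. We also prove a matching lower bound. Let $\rho\le\sqrt s$ be the spectral radius of the sparsity pattern. For bounded condition number, $s/d$ above a constant, and $\rho\le s^{1/2-\eta}$, the minimax squared error for $0\le m\le s$ is of order

$$\min\Big\{d,\ \frac{s\log d}{n}\min\Big(\rho,\sqrt{\frac n{\log d}},\frac sm\Big)\Big\}.$$

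For $m=0$ the restriction on $\rho$ is unnecessary. Keeping the false discovery proportion below any fixed level less than one costs as much as allowing no false entries.

Keywords: Heavy-tailed distribution, Sparsity, Positive-definiteness, False discoveries, Minimax rate

## I. Introduction

Covariance matrices are basic inputs to portfolio selection, array processing and genomics. In these applications the dimension often exceeds the sample size, so the sample covariance matrix is singular and inaccurate.

Sparsity is a standard remedy. Thresholding estimators [2], [3] attain optimal rates [4], [5], and with high probability they set every true zero to zero [3]. However, thresholding can destroy positive-definiteness [6]. The usual repairs are a log-determinant barrier [7], an eigenvalue constraint [8], and shrinkage towards the identity [9].

Heavy tails are a second difficulty. Following Catoni [10], robust pilot estimators with optimal entrywise error under four moments were developed in [11], [12]. Yu, Wei and Zhao [1] combined a Huber loss, an $\ell_1$ penalty and a log-determinant barrier in one program. Their main result [1, Theorem 9] gives

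$$\|\widehat\Sigma-\Sigma^*\|_F\lesssim\sqrt{\frac{Ks\log d}{n}},\qquad \|\widehat\Sigma-\Sigma^*\|_1\lesssim s\sqrt{\frac{K\log d}{n}}\tag{1}$$

with probability $1-4/d$ when $n\gtrsim\sqrt s\log d$, where $K$ is a fourth-moment parameter.

Such estimators are meant to be accurate, positive definite and sparse. Yet (1) does not limit the number of reported covariances that are in fact zero. This paper determines how much accuracy a positive-definite estimator must give up to limit that number.

### A. Contributions

- For every budget $m$, we construct a polynomial-time positive-definite estimator with at most $m$ false nonzero entries, and we bound its error (Theorem 6). For large $m$ this gives (1) under $n\gtrsim\log d$. The bound also covers all smaller budgets, down to $m=0$.
- We prove a lower bound for all positive-semidefinite estimators (Theorem 7). It matches the upper bound, including the logarithm, and gives the trade-off stated in the abstract (Corollary 8).
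- We show that without a bound on the condition number, even a budget proportional to $s$ can force a polynomial loss (Theorem 9).

### B. Organization

Section II reviews known guarantees. Sections III and IV give the estimator and its computation. Sections V and VI state the upper and lower bounds, and Section VII concludes. All proofs are in the Appendix.

### C. Notation

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_2$ is the spectral or Euclidean norm. The matrix $|A|$ has entries $|A_{kl}|$. For a set $\Omega$ of positions with complement $\overline\Omega$, the matrix $A_\Omega$ agrees with $A$ on $\Omega$ and vanishes elsewhere. For $\mathcal I\subseteq[d]$, put $A^{\mathcal I}=A_{\mathcal I\times\mathcal I}$. For a pair $e=\{k,l\}$ with $k\ne l$, the matrix $U_e$ has ones at $(k,l)$ and $(l,k)$ and zeros elsewhere. Matrices are symmetric, and $x/0=\infty$ for $x>0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

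## II. Prior Art: Positive-Definiteness and the Zero Pattern

### A. Methods that preserve the rate

Projection onto the positive-semidefinite cone cannot increase the Frobenius error. Thresholding the pilot of [12] and then projecting therefore gives the first bound in (1) for $n\gtrsim\log d$, so that relaxation of the sample size is not new by itself. However, the projection may have no zero entries. The error bounds of [1], [7], [8] likewise do not count false nonzero entries.

### B. Methods that preserve the zeros

Choi, Lim, Roy and Park [9] repair a thresholded estimator without changing its support. This preserves the spectral-norm rate, but their Frobenius guarantee needs an additional assumption on the estimated eigenvalues. Kashlak and Kong [13] tune a sparse estimator by its false-positive rate. Guillot and Rajaratnam [6] and Damase and Pascoe [14] prove obstructions for entrywise thresholding maps. Our lower bounds apply to arbitrary functions of the data.

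## III. Problem Formulation

We observe i.i.d. vectors $x_1,\dots,x_n\in\mathbb R^d$ with unknown mean and covariance $\Sigma^*$. Let $\mathcal S$ be the support of $\Sigma^*$, including the diagonal, and let $s=|\mathcal S|$. The number of false positives of an estimate is

$$\mathrm{FP}(\widehat\Sigma)=\#\{(k,l)\notin\mathcal S:\widehat\Sigma_{kl}\ne0\}.$$

This number is even, so we consider even budgets $m\ge0$. We seek an accurate $\widehat\Sigma\succ0$ with $\mathrm{FP}(\widehat\Sigma)\le m$.

### A. The proposed estimator

Given a bound $K$ on the fourth central moments, set

$$\alpha=\tfrac12\sqrt{Kn/\log d},\qquad \lambda=16\sqrt{K\log d/n}.$$

Let $\psi_\alpha(u)=\max\{-\alpha,\min(u,\alpha)\}$ be Huber's score. The pairwise-difference pilot of [12] is a symmetric matrix $P$ whose entries solve

$$\sum_{i<j}\psi_\alpha\big(\tfrac12(x_{ik}-x_{jk})(x_{il}-x_{jl})-P_{kl}\big)=0.$$

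Let $\mathcal G$ consist of the diagonal and the positions with $|P_{kl}|>2\lambda$, and put $T=P_{\mathcal G}$.

The matrix $T$ may be indefinite. We spend the budget on additional positions that make it cheap to repair. To locate them, we solve

$$\min_M\ \|M_{\overline{\mathcal G}}\|_1\quad\text{subject to}\quad M\succeq aI,\quad \|M-T\|_\infty\le4\lambda,\quad \big\||M_{\overline{\mathcal G}}|\big\|_2\le\beta.\tag{2}$$

We then draw $m/2$ pairs independently, with probabilities proportional to the entries of $|M_{\overline{\mathcal G}}|$, and add them symmetrically to $\mathcal G$. On the resulting support $\Omega$ we refit:

$$Q(\Omega)=\min\{\mathcal D(M'-T):M'\succeq0,\ M'_{\overline\Omega}=0\},\qquad \mathcal D(A)=\|A\|_F^2+\lambda\|A\|_1.\tag{3}$$

Program (2) is in the spirit of the Dantzig selector [15]. Entry sampling goes back to [16], [17], and sparsification with changes to the diagonal appears in [18].

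## IV. Computational Algorithm

The parameters $a$ and $\beta$ are chosen by a grid search, so the algorithm needs no knowledge of the sparsity or the spectrum.

**Algorithm 1.** *Input:* the data, $K$ and $m$.

1. Compute $P$, $\mathcal G$ and $T$. Start a list of supports with $\mathcal G$.
2. Solve (2) for all $a,\beta\in\{2^j\lambda:-1\le j\le\lceil\log_2(8d+\sqrt n)\rceil\}$.
3. For each feasible instance with nonzero optimal value, add $\lceil\log_2d\rceil$ independently sampled supports to the list.
4. Take the listed support with the smallest $Q(\Omega)$, and let $\widehat M$ solve (3) on it.

*Output:* $\widehat\Sigma_m=\widehat M+\lambda I$.

Both programs are semidefinite programs. In particular, the last constraint in (2) holds exactly when some $V\preceq\beta I$ dominates $|M_{\overline{\mathcal G}}|$ entrywise.

The analysis uses one grid point, where the feasible set of (2) contains an $\ell_\infty$ ball of radius $\lambda/(2d)$. Additive errors of $\lambda$ in the objective of (2) and $\lambda^2$ in (3) change only constants in the proofs. The ellipsoid method [19] therefore gives running time polynomial in $m$ and the input size.

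## V. Main Results

### A. Assumptions

**Assumption 1 (fourth moments).** $\mathbb E(x_{1k}-\mathbb Ex_{1k})^4\le K$ for every $k$.

**Assumption 2 (positive-definiteness).** $\Sigma^*\succ0$.

These are the assumptions of [1]. The parameter $K$ used there bounds the variances of the pairwise products and is equivalent to ours up to a factor of two.

**Definition 3.** Let $\rho$ be the spectral norm of the zero-one indicator matrix of $\mathcal S$, and let $\chi$ be the condition number of $\Sigma^*$. Put

$$F_m=\min\Big\{\rho,\ \frac{\|\Sigma^*\|_2}{\lambda},\ \frac{\chi^2s}{m},\ \frac{d\rho}{m}\Big\}.$$

We always have $s/d\le\rho\le\sqrt s$. Also, $\rho$ is at most the largest number of nonzero entries in a row.

### B. Statistical Theory

We first state a result for a fixed accurate pilot.

**Proposition 4.** *Suppose $\Sigma^*\succ0$, $\max_k\Sigma^*_{kk}\le\sqrt K$ and $\|P-\Sigma^*\|_\infty\le\lambda$. Then $\mathrm{FP}(\widehat\Sigma_m)\le m$ and*

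$$\|\widehat\Sigma_m-\Sigma^*\|_F^2\lesssim\|\Sigma^*\|_F^2+\lambda^2d.\tag{4}$$

*With probability at least $1-1/d$ over the sampled supports,*

$$\|\widehat\Sigma_m-\Sigma^*\|_F^2+\lambda\|\widehat\Sigma_m-\Sigma^*\|_1\lesssim\lambda^2s\,(1+F_m).\tag{5}$$

The required pilot bound is known [12]. We include a proof for our constants.

**Lemma 5.** *Under Assumption 1, if $n\ge128\log d$, then $\|P-\Sigma^*\|_\infty\le\lambda$ with probability at least $1-2/d$.*

**Theorem 6 (rates for every budget).** *Let Assumptions 1 and 2 hold, with $d\ge4$ and $n\ge128\log d$. For every even $m\ge0$, we have $\widehat\Sigma_m\succeq\lambda I$. With probability at least $1-3/d$, the bound (4) holds, $\mathrm{FP}(\widehat\Sigma_m)\le m$, and*

$$\|\widehat\Sigma_m-\Sigma^*\|_F\lesssim\sqrt{(1+F_m)\frac{Ks\log d}{n}},\qquad \|\widehat\Sigma_m-\Sigma^*\|_1\lesssim(1+F_m)\,s\sqrt{\frac{K\log d}{n}}.$$

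Three cases show how this extends [1, Theorem 9].

- If $m\ge d\sqrt s$, then $F_m\le1$, and (1) holds for every $\Sigma^*$.
- Suppose $\chi$ is bounded, or every row has $O(s/d)$ nonzero entries. For $0<\delta\le1$, a budget $m\ge\delta s$ then multiplies the Frobenius rate by $O(\delta^{-1/2})$.
- If $m=0$, the squared error is $O(\lambda s\min\{\lambda\rho,\lambda+\|\Sigma^*\|_2\})$. Shifting $T$ by a multiple of the identity, a limiting case of [9], gives the bound $O(\lambda^2d\rho^2)$, and $d\rho^2\ge s\rho$.

## VI. Minimax Lower Bounds

In this section $s$ and $\rho$ are upper bounds, with $s/d\le\rho\le\sqrt s$. Let $\mathcal P(s,\rho)$ contain the distributions that satisfy Assumptions 1 and 2, have support size at most $s$ and spectral radius of the pattern at most $\rho$, and have $\chi\le5$. Define

$$R(m)=\min\Big\{Kd,\ \frac{Ks\log d}{n}\min\Big(\rho,\sqrt{\frac n{\log d}},\frac sm\Big)\Big\}.$$

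Let $\mathrm{Disc}(\widehat\Sigma)$ be the number of nonzero off-diagonal entries of $\widehat\Sigma$.

**Theorem 7.** *Fix $\eta\in(0,1/2)$ and $\varphi\in[0,1)$. There are $C,c>0$, depending only on $\eta$ and $\varphi$, with the following property. Let $s\ge Cd$ and $0\le m\le s$, and let $\widehat\Sigma\succeq0$ be any estimator, possibly randomized. Assume one of the following:*

*(a) $\rho\le s^{1/2-\eta}$;*

*(b) $\Pr(\mathrm{FP}(\widehat\Sigma)>0)\le d^{-1/2}$ throughout $\mathcal P(s,\rho)$.*

*Then for some distribution in $\mathcal P(s,\rho)$, with probability at least $0.9$,*

$$\mathrm{FP}(\widehat\Sigma)>m+\varphi\,\mathrm{Disc}(\widehat\Sigma)\qquad\text{or}\qquad\|\widehat\Sigma-\Sigma^*\|_F^2\ge cR(m).$$

Let $R^*(m)$ be the infimum of all $r$ for which some positive-semidefinite estimator satisfies both $\mathrm{FP}\le m$ and $\|\widehat\Sigma-\Sigma^*\|_F^2\le r$, with probability at least $1-3/d$ throughout $\mathcal P(s,\rho)$.

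**Corollary 8 (minimax trade-off).** *Let $n\ge128\log d$ and $s\ge Cd$, and let $m\le s$ be even. If $\rho\le s^{1/2-\eta}$ or $m=0$, then*

$$R^*(m)\asymp R(m),$$

*with constants depending only on $\eta$, and Algorithm 1 attains this rate. The restriction $\chi\le5$ can be dropped if, in addition, $\rho\le\sqrt{n/\log d}$ and either $m=0$ or $s\asymp d\rho$.*

Taking $\rho=\sqrt s$ leaves the pattern unrestricted, as in [1]. The optimal squared error without false positives is then of order

$$K\min\Big\{d,\ \frac{s^{3/2}\log d}{n},\ s\sqrt{\frac{\log d}{n}}\Big\}.$$

For $(s/d)^2\le n/\log d\le s$, the Frobenius error is thus of order $\sqrt{Ks}\,(\log d/n)^{1/4}$. The possibly indefinite matrix $T$ achieves the exponent $1/2$ without false positives, so positive-definiteness alone causes this loss.

Under (a), taking $m=0$ in Theorem 7 shows that a false discovery proportion at most $\varphi<1$ already forces squared error of order $R(0)$.

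The last result shows that (5) would be false with $F_m$ replaced by $s/m$.

**Theorem 9.** *Let $d\ge400$ and $n\ge d^{3/2}$. For every estimator $\widehat\Sigma\succeq0$, there is a distribution satisfying Assumptions 1 and 2, with $s\le5d$, under which, with probability at least $3/4$,*

$$\mathrm{FP}(\widehat\Sigma)>d/32\qquad\text{or}\qquad\|\widehat\Sigma-\Sigma^*\|_F^2\gtrsim Kd^{3/2}/n.$$

Theorem 6 attains this error up to a factor $\log d$ with $m=0$. On this class, a budget of $d/32$ therefore saves at most a logarithmic factor.

## VII. Conclusion

We have added false-positive control to the guarantee of [1] and found its minimax cost for well-conditioned covariance matrices. Corollary 8 and Theorem 9 cover several cases with unbounded condition number, but the full trade-off there remains open. As in [1], the theoretical tuning requires a moment bound.

## Appendix A: Proofs of Statistical Theory

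### A. Technical Lemmata

**Lemma 10.** *For every $E$ with zero diagonal, there is a diagonal $D\succeq E$ with $\|D\|_F^2\le\|E\|_1\,\||E|\|_2$.*

*Proof:* Minimize $\frac12\|D\|_F^2$ over diagonal $D\succeq E$. Slater's condition gives a multiplier $Z\succeq0$ with $Z_{kk}=D_{kk}$ and $\langle Z,D-E\rangle=0$. By Cauchy–Schwarz,

$$\|D\|_F^2=\langle Z,E\rangle\le\sum_{k,l}|E_{kl}|\sqrt{D_{kk}D_{ll}}\le\big(\|E\|_1\||E|\|_2\big)^{1/2}\|D\|_F.\qquad∎$$

The next lemma repairs sampling noise without a logarithmic loss. The idea of tracking a barrier through sparse updates comes from Batson, Spielman and Srivastava [20]. Here the barrier is also minimized over the diagonal.

**Lemma 11.** *Let $E$ have zero diagonal and $L=\|E\|_1>0$. Let $m=2N>0$ and $\mu=L/m$. Draw pairs $e_1,\dots,e_N$ independently with probabilities $2|E_e|/L$, and put*

$$\widetilde E=\mu\sum_{j=1}^N\operatorname{sign}(E_{e_j})U_{e_j}.$$

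*Fix $\mathcal I\subseteq[d]$ and set $A=|E|^{\mathcal I}$. Let $a,\beta>0$ satisfy $\|A\|_2\le\beta$ and $a^2\ge144\mu\beta$. Then there is a random diagonal $\Delta$ with*

$$aI+\Delta+(\widetilde E-E)^{\mathcal I}\succeq0,\qquad\mathbb E\|\Delta\|_F^2\le48\mu\big(L+\|A\mathbf1\|_2^2/\beta\big).$$

*Proof:* For $W$ with zero diagonal, define

$$\Psi(W)=\min_D\big\{\|D\|_F^2-da^2-2a^2\log\det\big((D+W)/a\big)\big\},$$

where $D=\operatorname{diag}(D_1,\dots,D_d)$ and $D+W\succ0$. By Hadamard's inequality and $\log u\le u-1$, the objective is at least $\sum_k(D_k-a)^2$. Hence the minimum is attained, $\Psi(0)=0$, and the minimizer satisfies

$$\|D-aI\|_F^2\le\Psi(W).\tag{6}$$

The function $\Psi$ is convex, being a partial minimum of a jointly convex function. With $Y=(D+W)^{-1}$, stationarity gives $Y_{kk}=D_k/a^2$. Since $Y_{kk}D_k\ge1$, we also have $D_k\ge a$.

We claim that, for every $e=\{k,l\}$ and $u>0$,

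$$\tfrac12\Psi(W+uU_e)+\tfrac12\Psi(W-uU_e)\le\Psi(W)+18u^2D_kD_l/a^2.\tag{7}$$

Put $y=\sqrt{Y_{kk}Y_{ll}}=\sqrt{D_kD_l}/a^2$, so that $|Y_{kl}|\le y$.

If $uy\le1/4$, keep $D$ unchanged. The possibly nonzero eigenvalues of $Y^{1/2}U_eY^{1/2}$ are $Y_{kl}\pm y$. Thus both updates are positive definite, and the product of their determinant ratios is

$$\big(1-u^2(Y_{kl}+y)^2\big)\big(1-u^2(Y_{kl}-y)^2\big)\ge1-4u^2y^2.$$

The average objective increases by at most $-a^2\log(1-4u^2y^2)\le6a^2u^2y^2$, which gives (7).

If $uy>1/4$, increase $D_k$ by $u\sqrt{D_l/D_k}$ and $D_l$ by $u\sqrt{D_k/D_l}$. For either sign, the total update is positive semidefinite, so the determinant does not decrease. The objective increases by at most

$$4u\sqrt{D_kD_l}+u^2(D_l/D_k+D_k/D_l)\le(16+2)u^2D_kD_l/a^2.$$

This proves (7).

Let $X_j=\mu\operatorname{sign}(E_{e_j})U_{e_j}^{\mathcal I}$ and $W_j=2\sum_{i\le j}\sigma_iX_i$, with independent uniform signs $\sigma_i$. Since $\mathbb E\widetilde E=E$, symmetrization for the convex function $\Psi$ gives

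$$\mathbb E\Psi\big((\widetilde E-E)^{\mathcal I}\big)\le\mathbb E\Psi(W_N).$$

Write the diagonal of the minimizer at $W_j$ as $a\mathbf1+z$, and put $\Theta=L+\|A\mathbf1\|_2^2/\beta$. By Young's inequality and (6),

$$(a\mathbf1+z)^TA(a\mathbf1+z)\le a^2\Theta+2\beta\|z\|_2^2\le a^2\Theta+2\beta\Psi(W_j).$$

Apply (7) with $u=2\mu$ and average over the next pair:

$$\mathbb E[\Psi(W_{j+1})\mid W_j]\le\Psi(W_j)+\frac{72\mu^2}{a^2L}\big(a^2\Theta+2\beta\Psi(W_j)\big)\le\Big(1+\frac1{2N}\Big)\Psi(W_j)+\frac{36\mu\Theta}{N}.$$

Therefore $\mathbb E\Psi(W_N)\le72(\exp(1/2)-1)\mu\Theta\le48\mu\Theta$. Take $\Delta=D-aI$ for the minimizer at $(\widetilde E-E)^{\mathcal I}$, and use (6). ∎

We identify graphs with their adjacency matrices.

**Lemma 12.** *Let $v\ge100$ and $1\le\kappa\le v$. Draw a graph on $[v]$ with independent edges of probability $\kappa/v$. Trim it by deleting all edges at vertices of degree above $4\kappa$. For an absolute constant $C_0\ge1$, with probability at least $0.97$, the trimmed graph $H$ satisfies*

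$$\|H-(\kappa/v)(\mathbf1\mathbf1^T-I)\|_2\le C_0\sqrt\kappa.$$

*Proof:* Le, Levina and Vershynin [21] prove that the following holds with probability at least $1-1/v$. After any reduction of edge weights at a set of at most $10v/\kappa$ vertices, the new adjacency matrix is within $O(\sqrt\kappa+\sqrt{\kappa'})$ of the original mean in spectral norm, where $\kappa'$ is the new maximum degree.

By Chebyshev's inequality, a degree exceeds $4\kappa$ with probability at most $1/(9\kappa)$. By Markov's inequality, more than $10v/\kappa$ degrees do so with probability at most $1/90$. ∎

The lower bounds use rare-event distributions, as in heavy-tailed mean estimation [22].

**Lemma 13.** *Let $\Gamma_0\succeq I/3$ and $\Gamma_1=\Gamma_0+\gamma U_e$, where $t\ge2$ and $0<6t\gamma\le1$. Let $\mathbb P_j$ be the law of $n$ independent copies of $\xi y$, where $\xi\sim\mathrm{Bernoulli}(\varepsilon)$ and $y\sim N(0,\Gamma_j)$ are independent. For every event $\mathcal A$,*

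$$\mathbb P_1(\mathcal A)\le\exp(18n\varepsilon t\gamma^2)\,\mathbb P_0(\mathcal A)^{1-1/t}.$$

*Proof:* The matrix $\gamma\Gamma_0^{-1/2}U_e\Gamma_0^{-1/2}$ has two nonzero eigenvalues $x$, each with $|x|\le3\gamma$. The $t$-th moment of the Gaussian likelihood ratio is

$$\prod_x(1+x)^{-(t-1)/2}\big(1-(t-1)x\big)^{-1/2}\le\exp(9t^2\gamma^2)\le1+18t^2\gamma^2.$$

Here we used $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. For $n$ copies of $\xi y$, the moment is at most $(1+18\varepsilon t^2\gamma^2)^n$. Hölder's inequality completes the proof. ∎

### B. Proof of Proposition 4

The pilot bound implies $\mathcal G\subseteq\mathcal S$. Each listed support has at most $m$ further positions, so $\mathrm{FP}(\widehat\Sigma_m)\le m$. The entries of $T-\Sigma^*$ are bounded by $\lambda$ on $\mathcal G$ and by $3\lambda$ on $\mathcal S\setminus\mathcal G$, and they vanish elsewhere. Since $d\le s$,

$$\mathcal D(\widehat\Sigma_m-\Sigma^*)\lesssim\lambda^2s+\min_{\Omega\text{ listed}}Q(\Omega).\tag{8}$$

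Every nonzero off-diagonal entry of $T$ satisfies $2\lambda<|T_{kl}|\le2|\Sigma^*_{kl}|$. Using $M'=0$ in (3) gives $Q(\mathcal G)\le\mathcal D(T)\lesssim\|\Sigma^*\|_F^2+\lambda^2d$. The triangle inequality now proves (4).

For (5), we need two estimates. Cauchy–Schwarz on $\mathcal G$ shows that any feasible $M'$ in (3) satisfies

$$Q(\Omega)\lesssim\|M'-T\|_F^2+\lambda^2s+\lambda\|M'_{\overline{\mathcal G}}\|_1.\tag{9}$$

Every row of $\Sigma^*$ has Euclidean norm at most $b=\|\Sigma^*\|_2$, so

$$\|T-T^{\mathcal I}\|_F^2\le4b^2(d-|\mathcal I|)+18\lambda^2s.\tag{10}$$

*Step 1: no additional positions.* Apply Lemma 10 to $E=(\Sigma^*_{\overline{\mathcal G}})^{\mathcal I}$. The matrix $M'=(\Sigma^*)^{\mathcal I}-E+D$ is positive semidefinite and supported in $\mathcal G$. Let $\rho_{\mathcal I}$ be the spectral norm of the indicator of $\mathcal S\cap(\mathcal I\times\mathcal I)$. Then $\|D\|_F^2\le9\lambda^2s\rho_{\mathcal I}$, and (9)–(10) give

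$$Q(\mathcal G)\lesssim\lambda^2s(1+\rho_{\mathcal I})+b^2(d-|\mathcal I|).$$

First take $\mathcal I=[d]$. Then take the rows with at most $b/\lambda$ nonzero entries, for which $\rho_{\mathcal I}\le b/\lambda$ and $d-|\mathcal I|\le s\lambda/b$. Together these choices yield

$$Q(\mathcal G)\lesssim\lambda^2s\big(1+\min\{\rho,b/\lambda\}\big).\tag{11}$$

This settles $m=0$.

*Step 2: sampled positions.* Let $m>0$, and let $b_0$ be the smallest eigenvalue of $\Sigma^*$. Since $b_0\le\sqrt K$ and $\rho\le d$, the grid contains a point with

$$(b_0+\lambda)/4\le a\le(b_0+\lambda)/2,\qquad4\lambda\rho\le\beta\le8\lambda\rho.$$

At this point, $\Sigma^*+\lambda I$ is feasible in (2), with the margin stated in Section IV. Let $M$ be the solution, and put $E=M_{\overline{\mathcal G}}$ and $L=\|E\|_1$. Then

$$L\le3\lambda s,\qquad\|E\|_\infty\le4\lambda,\qquad\|M_{\mathcal G}-T\|_F^2\le16\lambda^2s.$$

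If $L=0$, then $Q(\mathcal G)\lesssim\lambda^2s$ and we are done. Otherwise consider one sampled support $\Omega$, with $\widetilde E$ and $\mu$ as in Lemma 11. We have $\|\widetilde E\|_1=L$ and $\mathbb E\|\widetilde E\|_F^2\le4\lambda L+\mu L$.

For diagonal $D'$, the matrix

$$M'=(M+\widetilde E-E+D')^{\mathcal I}$$

is supported in $\Omega$. If the random matrix $D'$ always makes it positive semidefinite, (9)–(10) give

$$\mathbb EQ(\Omega)\lesssim\lambda^2s+\mu L+\mathbb E\|D'\|_F^2+b^2(d-|\mathcal I|).\tag{12}$$

We make two choices of $\mathcal I$ and $D'$.

First, use Lemma 11 with $\mathcal I=[d]$ and with $a'=12\sqrt{\mu\beta}$ in place of $a$. Take $D'=a'I+\Delta$. Since $L\le\beta d$ and $\||E|\mathbf1\|_2^2\le\beta^2d$, (12) gives

$$\mathbb EQ(\Omega)\lesssim\lambda^2s+\mu\beta d\lesssim\lambda^2s(1+d\rho/m).$$

Second, put $\beta'=a^2/(144\mu)$, and let $\mathcal I$ contain the rows of $|E|$ with sum at most $\beta'$. Then $d-|\mathcal I|\le L/\beta'$. The matrix $A=|E|^{\mathcal I}$ satisfies $\|A\|_2\le\beta'$ and $\|A\mathbf1\|_2^2\le\beta'L$. Lemma 11 with $(a,\beta')$ gives $\mathbb E\|\Delta\|_F^2\le96\mu L$. Because $M\succeq aI$, we may take $D'=\Delta$. As $b/a\le4\chi$,

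$$\mathbb EQ(\Omega)\lesssim\lambda^2s+\chi^2\mu L\lesssim\lambda^2s(1+\chi^2s/m).$$

By Markov's inequality, each sampled support has $Q(\Omega)\le2\mathbb EQ(\Omega)$ with probability at least $1/2$. At least one of the $\lceil\log_2d\rceil$ repetitions succeeds with probability at least $1-1/d$. Combining this with (8) and (11) proves (5). ∎

### C. Proof of Lemma 5

Fix $(k,l)$ and let $z=(x_{1k}-x_{2k})(x_{1l}-x_{2l})/2$. Then $\mathbb Ez=\Sigma^*_{kl}$ and $\mathbb Ez^2\le2K$. Also $\alpha\lambda=8K$ and $\lambda^2\le2K$. For $\theta=\Sigma^*_{kl}+\lambda$, the inequality $\exp(\psi_1(u))\le1+u+u^2$ gives

$$\mathbb E\exp\big(\psi_\alpha(z-\theta)/\alpha\big)\le1-\frac\lambda\alpha+\frac{2K+\lambda^2}{\alpha^2}\le1-\frac{16\log d}{n}.$$

The average score over all pairs is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms [23]. By Jensen's and Markov's inequalities, it is nonnegative at $\theta$ with probability at most $\exp(-16\lfloor n/2\rfloor\log d/n)\le d^{-3}$.

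The score is nonincreasing in $\theta$, so this bounds the probability of a root above $\Sigma^*_{kl}+\lambda$. The lower tail is symmetric, and a union bound finishes the proof. ∎

### D. Proof of Theorem 6

Assumption 1 gives $\Sigma^*_{kk}\le\sqrt K$. Apply Proposition 4 on the event of Lemma 5. ∎

### E. Proof of Theorem 7

In case (b), replace $\eta$ by $1/8$. Constants may depend on $\eta$ and $\varphi$. We construct covariance matrices whose positive-definiteness depends on many small entries that cannot be located.

*Step 1: the distributions.* Set

$$q=\sqrt{n/\log d},\qquad k=\max\{s/d,\min(\rho,q)\},\qquad v=\lfloor s/k\rfloor,\qquad\kappa=k/12,$$

$$g=\max\{1600C_0^2,\ \min(\kappa^2/q^2,\kappa/2)\},\qquad\gamma=\frac{\sqrt g}{4C_0\kappa},$$

$$t=4/\eta,\qquad\varepsilon=\min\Big\{1,\frac{\eta\log d}{36tn\gamma^2}\Big\}.$$

We have $C\le k\le\rho\le\sqrt s\le d$. For large $C$, it follows that $100\le v\le d$, $g\le\kappa/2$ and $6t\gamma\le1$. Moreover, $\gamma\kappa\ge10$, $\kappa v\ge s/24$, and $p:=\kappa/v\le\rho^2/(6s)$.

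Fix a trimmed graph $B$ on $[v]$ satisfying the conclusion of Lemma 12 with $g$ in place of $\kappa$. Draw a graph $A$ on $[v]$ with edge probability $p$, and let $H$ be its trimmed version. Pad $B$ and $H$ with zeros to size $d$, and put

$$\Gamma_A=I+\gamma\big(H-(\kappa/g)B\big).$$

Call $A$ *good* if $\|\Gamma_A-I\|_2\le1/2$, and *admissible* if $\|\Gamma_A-I\|_2\le2/3$. The centering matrices of $H$ and $(\kappa/g)B$ cancel, and $\gamma C_0(\sqrt\kappa+\kappa/\sqrt g)\le1/2$. Thus $A$ is good with probability at least $0.97$.

For admissible $A$, let each observation be distributed as $(K/(3\varepsilon))^{1/4}\xi y$, with independent $\xi\sim\mathrm{Bernoulli}(\varepsilon)$ and $y\sim N(0,\Gamma_A)$. The fourth moments equal $K$, and $\Sigma^*=\sqrt{K\varepsilon/3}\,\Gamma_A$. This matrix has at most $1+6\kappa\le\rho$ nonzero entries per row and at most $d+6\kappa v\le s$ in total. The distribution therefore belongs to $\mathcal P(s,\rho)$. For other $A$, let the data be zero.

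*Step 2: few selected pairs belong to $H$.* List in lexicographic order the pairs in $[v]$ that are not edges of $B$ and on which $\widehat\Sigma$ is nonzero. Let $N$ be the length of the list. Let $\mathcal L_\ell$ consist of its first $\min(\ell,N)$ members. Under the joint law of the graph and data, put

$$\pi_e=\Pr(A\text{ admissible},\ e\notin A,\ e\in\mathcal L_\ell).$$

Suppose $A$ is good and $e\in H$. Deleting $e$ from $A$ does not change the set of trimmed vertices. It therefore changes $\Gamma_A$ by $-\gamma U_e$ and leaves an admissible graph. By Lemma 13,

$$\Pr(e\in\mathcal L_\ell\mid A)\le d^{\eta/2}\Pr(e\in\mathcal L_\ell\mid A\setminus e)^{1-1/t}.$$

The prior probabilities of $A$ and $A\setminus e$ have ratio $p/(1-p)\le2p$. Apply Jensen's inequality to the sum over graphs, and Hölder's inequality to the sum over at most $d^2$ pairs:

$$\mathbb E\big[|\mathcal L_\ell\cap H|\,1_{\{A\text{ good}\}}\big]\le2pd^{\eta/2}\sum_e\pi_e^{1-1/t}\le2pd^\eta\Big(\sum_e\pi_e\Big)^{1-1/t}.$$

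In case (a), $p\le d^{-2\eta}$ and $\sum_e\pi_e\le\ell$. In case (b), each event defining $\pi_e$ entails a false positive, so $\sum_e\pi_e\le\ell d^{-1/2}$. In both cases the expectation is at most $2\ell d^{-\eta}$.

Put $\zeta=(1-\varphi)/4000$. Use Markov's inequality and a union bound over powers of two $\ell\le d^2$. For large $C$, with probability at least $0.9$, the graph is good and $|\mathcal L_\ell\cap H|\le\zeta\ell$ for all these $\ell$. Hence we can fix a good $A$ for which, with probability at least $0.9$, the whole list contains at most $2\zeta N$ edges of $H$.

*Step 3: positive-semidefiniteness forces an error.* Work on this event, and suppose $\mathrm{FP}\le m+\varphi\,\mathrm{Disc}$. Off-diagonal entries reported outside $[v]^2$ are all false, so

$$2N(1-2\zeta)\le m+\varphi(4gv+2N).$$

It follows that $N\le(m+4gv)/(1-\varphi)$. Since $m+4gv\le2s$, the list contains at most $s/1000\le\kappa v/40$ edges of $H$.

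Let $\Omega\subseteq[v]^2$ consist of the diagonal, the edges of $B$ and the listed pairs, in both orientations. Then $|\Omega|\lesssim gv+m$. The leading $v\times v$ block of $\widehat\Sigma$ is supported in $\Omega$. Testing it on the all-one vector gives $\sum_\Omega\widehat\Sigma_{ij}\ge0$.

On the other hand, $\mathbf1^TB\mathbf1\ge g(v-1)-C_0\sqrt g\,v\ge gv/2$. Therefore

$$\sum_\Omega(\Gamma_A)_{ij}\le v-\gamma\Big(\frac\kappa g-1\Big)\frac{gv}2+\frac{\gamma\kappa v}{20}\le-\frac{\gamma\kappa v}{10}.$$

Cauchy–Schwarz yields

$$\|\widehat\Sigma-\Sigma^*\|_F^2\gtrsim\frac{K\varepsilon\gamma^2\kappa^2v^2}{gv+m}\gtrsim\frac{K\min(g,\kappa^2/q^2)\,v^2}{gv+m}.\tag{13}$$

If $\kappa^2/q^2>\kappa/2$, then $g=\kappa/2$ and $m\lesssim gv$, so the right side is of order $Ks/k$. Otherwise $\kappa^2/q^2\le g\lesssim1+k^2/q^2$. In either case, the right side of (13) is at least a constant times

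$$\min\Big\{\frac{Ksk}{q^2},\ \frac{Ks}{k},\ \frac{Ks^2}{q^2m}\Big\}.$$

The first and third terms are at least $R(m)$. The second equals $Kd$ when $k=s/d$. When $k\ne s/d$, we have $k\le q$, so the second is at least the first. ∎

### F. Proof of Corollary 8

On $\mathcal P(s,\rho)$ we have $\|\Sigma^*\|_2\le5\sqrt K$ and $\|\Sigma^*\|_F^2\le25Kd$. Since $\lambda^2\le2K$, Theorem 6 gives $R^*(m)\lesssim R(m)$. The reverse inequality is Theorem 7 with $\varphi=0$. For $m=0$, case (b) applies because $3/d\le d^{-1/2}$.

Dropping the restriction on $\chi$ preserves the lower bound. Under the additional conditions, $Ks\rho\log d/n\le Kd$, so the upper bound follows from $F_m\le\min\{\rho,d\rho/m\}$. ∎

### G. Proof of Theorem 9

By scaling, it suffices to take $K=243$. Put

$$r=\lfloor(d-1)/3\rfloor,\qquad\varepsilon=\frac r{20n},\qquad\gamma=\frac{\sqrt\varepsilon}{2\sqrt r}=\frac1{\sqrt{80n}}.$$

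Then $r\ge d/4\ge100$. Label $3r+1$ coordinates as $h$ and $u_j,w_j^+,w_j^-$ for $j\in[r]$.

For $\theta\in\{\pm1\}^r$, let $(y_0,\dots,y_r)$ be centered Gaussian with unit variances, with $y_1,\dots,y_r$ independent and $\operatorname{Cov}(y_0,y_j)=\theta_j/(2\sqrt r)$. Independently, draw $\xi\sim\mathrm{Bernoulli}(\varepsilon)$ and independent standard Gaussians $f_j$. Set

$$x_h=r^{-1/2}\sum_jf_j+\xi\varepsilon^{-1/4}y_0,\qquad x_{u_j}=f_j,\qquad x_{w_j^\pm}=\tfrac12\sqrt\varepsilon f_j\pm\xi\varepsilon^{-1/4}y_j.$$

Set the remaining coordinates to zero, and add independent $N(0,\gamma I/12)$ noise. Assumptions 1 and 2 hold, and $s\le d+10r\le5d$. We have $\Sigma^*_{h,w_j^\pm}=\gamma(1\pm\theta_j)$, so exactly one entry in each such pair is zero.

Let $\mathcal U$ contain the indices $j$ for which $\widehat\Sigma$ vanishes at both $(h,w_j^+)$ and $(h,w_j^-)$. If exactly one is nonzero, let $\widehat\theta_j$ be its superscript sign. Otherwise set $\widehat\theta_j=0$. If $\mathrm{FP}\le r/8$ and $|\mathcal U|<r/2$, then $\langle\widehat\theta,\theta\rangle\ge3r/8$.

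Draw $\theta$ uniformly. If the data were instead generated with parameter zero, Hoeffding's inequality would bound the probability of this last event by $\exp(-9r/128)$. By data processing, the Kullback–Leibler divergence of the true joint law from this reference law is at most $\frac12n\varepsilon\log(4/3)\le0.0075r$. The binary divergence inequality therefore bounds the true probability by

$$\frac{0.0075r+\log2}{9r/128}\le\frac14.$$

Fix a $\theta$ for which this bound holds. It remains to bound the error when $\mathrm{FP}\le r/8$ and $|\mathcal U|\ge r/2$.

With $a=r^{1/4}$ and coordinate vectors $\mathbf e_i$, define

$$z=a\Big(\mathbf e_h-r^{-1/2}\sum_j\mathbf e_{u_j}\Big)+\sum_{j\in\mathcal U}\big(\mathbf e_{w_j^+}+\mathbf e_{w_j^-}-\sqrt\varepsilon\,\mathbf e_{u_j}\big).$$

Since $n\ge r^{3/2}$, we have $|z_{u_j}|\le2r^{-1/4}\le1$ and $\|z\|_2^2\le4r$. The variables $f_j$ and $y_j$, for $j\ge1$, cancel in the linear form defined by $z$. Thus

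$$z^T\Sigma^*z\le a^2\sqrt\varepsilon+\gamma r/3\le a\gamma r.$$

Let $\Omega$ be the union of the supports of $\Sigma^*$ and $\widehat\Sigma$, after removing the positions $(h,w_j^\pm)$ for $j\in\mathcal U$ and their transposes. Then

$$\sum_\Omega z_kz_l\widehat\Sigma_{kl}=z^T\widehat\Sigma z\ge0,\qquad\sum_\Omega z_kz_l\Sigma^*_{kl}\le a\gamma r-4a\gamma|\mathcal U|\le-a\gamma r.$$

In $\sum_\Omega z_k^2z_l^2$, the position $(h,h)$ contributes $r$. The positions $(h,u_j)$ and their transposes contribute at most $8r$. There are at most $14r$ other nonzero terms, each at most one. By Cauchy–Schwarz,

$$\|\widehat\Sigma-\Sigma^*\|_F^2\ge\frac{a^2\gamma^2r^2}{23r}\gtrsim\frac{d^{3/2}}n.$$

Since $d/32\le r/8$, the theorem follows. ∎
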